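# Polynomial versus exponential time for three extragradient methods on the same pseudo-monotone variational inequality problem

Claude

*Autonomous unpublished manuscript*

**Abstract** Sahu placed Korpelevich's method, Tseng's method and the subgradient extragradient method in one operator framework and asked how their convergence rates compare. We compare them on the same problem, with the same step size $\lambda<1/L$, by the number of iterations needed to halve the distance to the solution set from an arbitrary starting point. For each ordered pair of distinct methods and all large $m$, we construct an $L$-Lipschitz pseudo-monotone problem in $\mathbb R^{m+4}$ on which the first method needs $O(m^{10})$ iterations from every starting point, while the second needs more than $2^m$ from some feasible point. The gap is never more than exponential. For monotone Lipschitz operators we prove that the halving times agree up to factors independent of the problem. This equivalence includes the proximal point method and, for parameters in explicit ranges, the relaxed inertial Mann and normal S-iterative variants.

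**Keywords** Extragradient method · Pseudo-monotone operator · Halving time · Lower bound · Inertial Mann iteration · Normal S-iteration

**Mathematics Subject Classification** 47H05 · 47J25 · 65K15 · 90C60

## 1 Introduction

### 1.1 Variational inequality problems

Let $C$ be a nonempty closed convex subset of a real Hilbert space $X$, and let $F:X\to X$ be $L$-Lipschitz, where $L$ need not be the least Lipschitz constant. The problem $\mathrm{VI}(C,F)$ asks for $x^*\in C$ with $\langle Fx^*,x-x^*\rangle\ge0$ for all $x\in C$. We assume that its solution set $\Omega$ is nonempty, and write $d(x)=\operatorname{dist}(x,\Omega)$.

Fix $\lambda>0$ with $\sigma:=\lambda L<1$, and put $y=Sx:=P_C(x-\lambda Fx)$. The methods of Korpelevich [9], Tseng [17] and Censor, Gibali and Reich [6] iterate, respectively,
$$Ex=P_C(x-\lambda Fy),\qquad Tx=y-\lambda(Fy-Fx),\qquad Ux=P_{H_x}(x-\lambda Fy),$$
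where $H_x=\{w:\langle x-\lambda Fx-y,w-y\rangle\le0\}$. The three operators coincide when $C=X$.

### 1.2 Convergence rates

Sahu [14] showed that $E$, $T$ and $U$ are strongly quasi-nonexpansive when $F$ is pseudo-monotone. He built relaxed inertial Mann and normal S-iterations on this class of operators. He also asked how the rates of the three methods compare [14, (Q2)], and answered with a common $o(1/\sqrt n)$ estimate for the smallest residual.

For monotone $F$, extragradient steps are known to be inexact proximal steps [11, 12, 15], and Korpelevich's method has an $O(1/\sqrt n)$ last-iterate rate [5, 7]. Error bounds give linear convergence [16], and converse statements appear in [10, 18].

### 1.3 Observations

- (O1) A common worst-case estimate does not say whether one method can be much faster than another on a given problem.
- (O2) Error bounds compare one-step contraction factors. If one of the three methods multiplies $d$ by at most $1-s$ at every step, then the others multiply it by at most $1-cs^2$. This suggests that the methods are polynomially equivalent.
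- (O3) The comparisons on individual problems in [4, 14] are numerical.

We use the following measure, which cannot be lowered by a lucky starting point.

**Definition 1.1** The *halving time* $N(\mathcal M)$ of a method $\mathcal M$ on $\mathrm{VI}(C,F)$ is the least integer $N\ge1$ such that $d(x_n)\le d(x_0)/2$ for all $x_0\in X$ and all $n\ge N$. It is $\infty$ if there is no such integer. We write $N(W)$ for the method $x_{n+1}=Wx_n$.

Two questions arise.

- (Q1) How far apart can $N(E)$, $N(T)$ and $N(U)$ be on one problem?
- (Q2) How much can inertia, relaxation and the normal S-iteration gain on one monotone problem?

### 1.4 Contributions

Theorem 3.1 shows that the suggestion in (O2) is false for pseudo-monotone operators. Any one of the three halving times can be polynomial in the dimension while any prescribed other one is exponential. Proposition 2.1 shows that the gap is at most exponential.

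Theorem 4.1 shows that for monotone operators the ratio is bounded independently of the problem. The same holds for the accelerated variants in Definition 4.1, which answers (Q2) for those parameter ranges. We have not found either the separation or this equivalence in the literature.

### 1.5 Organization of the paper

Section 2 collects basic inequalities. Section 3 contains the construction, and Section 4 treats monotone problems. The computations are in the appendices.

## 2 Mathematical preliminaries

Replacing $F$ by $\lambda F$, we assume from now on that $\lambda=1$ and that $F$ is $\sigma$-Lipschitz. The operator $F$ is *pseudo-monotone* if, for all $x,x'\in X$,
$$\langle Fx,x'-x\rangle\ge0\ \Longrightarrow\ \langle Fx',x'-x\rangle\ge0 .$$
We write $d_C$ for the distance to $C$ and $N_C$ for the normal cone. The next lemma is standard.

**Lemma 2.1** *Let $W\in\{E,T,U\}$, $y=Sx$ and $x'=Wx$.*

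(a) *$x'=x-Fy-\nu$, where $\nu\in N_C(x')$ for $E$ and $\nu\in N_C(y)$ for $T$ and $U$.*

(b) *$\|x'-y\|\le\|Fx-Fy\|\le\sigma\|x-y\|$.*

(c) *For $p\in C$, $\ \|x'-p\|^2\le\|x-p\|^2-2\langle Fy,y-p\rangle-(1-\sigma^2)\|x-y\|^2$.*

(d) *If $F$ is pseudo-monotone, then $d(x')^2\le d(x)^2-(1-\sigma^2)\|x-y\|^2$.*

*Proof* For $T$ and $U$, the vector $\nu$ is a nonnegative multiple of $x-Fx-y\in N_C(y)$. For $E$, part (a) is the characterization of the projection. Part (b) follows from $y=P_C(x-Fx)=P_{H_x}(x-Fx)$. Next,
$$\|x'-p\|^2=\|x-p\|^2-2\langle Fy+\nu,y-p\rangle-\|x-y\|^2+\|x'-y\|^2,$$
which gives (c) for $T$ and $U$. For $E$, use in addition
$$-\langle\nu,y-p\rangle\le\langle\nu,x'-y\rangle\le\langle Fx-Fy,x'-y\rangle-\|x'-y\|^2 .$$
For (d), take $p=P_\Omega x$ in (c). ∎

The usual error bound argument (compare [10, 16, 18]) limits the possible gap.

**Proposition 2.1** *If $F$ is pseudo-monotone and $W,W'\in\{E,T,U\}$, then*
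$$N(W')\le \frac{2\cdot49^{N(W)}}{1-\sigma^2}.$$

*Proof* The function $r(x)=\|x-Sx\|$ is $3$-Lipschitz and $\|x-Wx\|\le2r(x)$. Hence $r(Wx)\le7r(x)$. If $N=N(W)<\infty$, then
$$d(x)\le2\|x-W^Nx\|\le7^Nr(x).$$
By Lemma 2.1(d), each step of $W'$ multiplies $d^2$ by at most $1-(1-\sigma^2)49^{-N}$. ∎

## 3 A separating problem and its convergence analysis

Fix distinct $W_{\rm f},W_{\rm s}\in\{E,T,U\}$, to be the fast and the slow method.

The idea is as follows. The iterates must travel a distance of order $2^m$ along a coordinate $t$, while the field oscillates in a coordinate $u_j$ with period $2\pi2^j$. If the speed is modulated with that same period, the discretization errors in $u_j$ accumulate upwards. Once $u_j$ has risen, the speed doubles and the modulation passes to $u_{j+1}$. Whether this chain starts depends on how far the method strays from $C$, and that distance distinguishes $E$, $U$ and $T$.

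Throughout this section and Appendices I–III, the constants in $O(\cdot)$ and $\asymp$, and the constants $c>0$, are absolute. We take $\epsilon>0$ small in terms of these constants and $\sigma$, and then any integer $m\ge\epsilon^{-3}$. Set
$$\eta=m^{-3},\qquad\gamma=m^{-4},\qquad\beta=m^{-6},\qquad b=\epsilon\gamma,\qquad\rho_j=2^j,\qquad\Theta=2^{m-3}.$$

### 3.1 The feasible set and the operator

Write points of $X=\mathbb R^{m+4}$ as $x=(t,\bar x)$, where $\bar x=(u,v)$, $u=(u_0,\dots,u_m)$ and $v\in\mathbb R^2$. Let
$$C=[0,\infty)\times Q,\qquad Q=\prod_{j=0}^m[-\rho_j,\rho_j]\times\{0\}.$$

**A convex function.** Let $\phi(0)=0$ and $\phi'(r)=\min\{1,r^+\}$. For $s\in\mathbb R^{m+1}$ and vectors $\xi,a$ of equal dimension with $\|a\|\le2$, put
$$\Psi(\xi,s;a)=\langle a,\xi\rangle+\phi\big(3R-\langle a,\xi\rangle-15\big),\qquad R=\|(\xi,s^+)\|.$$
Here $R$ is the distance to a convex cone, so $\Psi$ is convex in $(\xi,s)$. The factor $\phi'$ equals $0$ for $R\le3$ and $1$ for $R\ge16$. The function $\Psi$ is $C^1$, with
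$$\nabla_{(\xi,s)}\Psi=(1-\phi')(a,0)+3\phi'\,\frac{(\xi,s^+)}{R},\qquad\nabla_a\Psi=(1-\phi')\xi .$$
These formulas give three properties.

- (P1) $\nabla_{(\xi,s)}\Psi=(a,0)$ when $R\le3$.
- (P2) $\|\nabla_{(\xi,s)}\Psi\|\le3$ and $\|\nabla_a\Psi\|\le\min\{16,\|\xi\|\}$.
- (P3) The local Lipschitz constant of $\nabla_{(\xi,s)}\Psi$ in $(\xi,s,a)$ is $O(1/(1+R))$.

**The direction field.** For $\tau\in\mathbb R$ and $0\le j\le m$, define
$$\Gamma_j(\tau)=-\rho_j\cos\frac{\tau}{\rho_j},\qquad a_j(\tau)=\frac{\Gamma_j(\tau)-\Gamma_j(\tau-\epsilon)}{\epsilon}-\gamma_j,\qquad e(\tau)=\Big(\cos\frac{\pi\tau}{\epsilon},\sin\frac{\pi\tau}{\epsilon}\Big),$$
where $\gamma_0=0$ and $\gamma_j=\gamma$ for $j\ge1$. Note that $|a_j|\le2$ and $|a_j'|\le1/\rho_j$. With $z_j=u_j-\beta\Gamma_j(\tau)$, let
$$\Phi(\tau,\bar x)=\beta\sum_{j=0}^m\rho_j\,\Psi\Big(\frac{z_j}{\rho_j},\frac{\eta z}{\rho_j};-a_j(\tau)\Big)+\gamma\,\Psi\big(v,\eta z;e(\tau)\big).\tag{1}$$
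This function is convex in $\bar x$, and (P2) gives
$$\|\nabla_{\bar x}\Phi\|\le4\gamma,\qquad\partial_{u_j}\Phi=O(\beta),\qquad\partial_\tau\Phi=O\big(m^{-5}+\gamma\epsilon^{-1}\min\{1,\|v\|\}\big).\tag{2}$$
Hence the equation
$$\tau+\Phi(\tau,\bar x)=t\tag{3}$$
defines a $C^1$, $2$-Lipschitz function $\tau=\tau(x)$ with $\partial_t\tau\ge1/2$. From now on $z$ is evaluated at $\tau(x)$. Put
$$G(x)=\big(-1,\nabla_{\bar x}\Phi(\tau(x),\bar x)\big),\qquad\ell(x)=\max_j z_j^+ .$$

**The speed.** Let $\chi_0,\chi_1,\dots$ be the piecewise linear partition of unity on $[0,\infty)$ with nodes $\rho_j/4$. Thus $\chi_j$ equals $1$ at $\rho_j/4$ and $0$ at the other nodes, and $\chi_0=1$ on $[0,1/4]$.

Set $\vartheta=1/4$ if $\{W_{\rm f},W_{\rm s}\}=\{E,U\}$, and $\vartheta=3$ otherwise. Set $\varsigma=1$ if $W_{\rm f}$ comes after $W_{\rm s}$ in the list $E,U,T$, and $\varsigma=-1$ otherwise. Define
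$$p(\ell,\tau)=\ell\Big(2+\sum_{j\ge0}\chi_j(\ell)\cos\frac{\tau}{\rho_j}\Big),$$
$$h(x)=\epsilon\Big[1+p(\ell,\tau)+\varsigma\big(\min\{d_C(x),3b\}-\vartheta b\big)\cos\tau\Big].\tag{4}$$
Then $h\asymp\epsilon(1+\ell)$ and $h\ge\epsilon\ell$. Finally, let
$$g=\min\{h,\ \epsilon(\Theta-\tau)^+\},\qquad F=gG,\qquad F_0=hG .$$
Our problem is $\mathrm{VI}(C,F)$. The operator $F_0$ is auxiliary.

**Proposition 3.1**

(a) *The maps $h$, $g$, $F_0$ and $F$ are $O(\epsilon)$-Lipschitz on $X$.*

(b) *$F$ is pseudo-monotone on $X$, and $\Omega=\{x\in C:\tau(x)\ge\Theta\}\ne\emptyset$.*

(c) *On $X$ we have $d\ge\frac12(\Theta-\tau)^+$ and $|\tau-t|=O(\gamma(2^m+d_C))$. On $C$ we have $d\le2(\Theta-\tau)^+$.*

The proof is in Appendix-I.

### 3.2 Basic properties of the orbits

In this subsection $S$ and $W\in\{E,T,U\}$ are formed with $F_0$. Call $x$ *regular* if $t\ge0$ and $d_C(x)\le9\gamma h(x)$.

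For one step we write $y=Sx$, $x'=Wx$ and $h'=h(y)$. The symbols $h,\tau,z,\ell$ without an argument refer to $x$. With $\nu_j$ the $u_j$-component of the normal vector in Lemma 2.1(a), define the *free increment*
$$\Delta_j=z_j(x')-z_j(x)+\nu_j .$$

**Proposition 3.2** *If $d_C(x)>h/2$, then $d_C(x')\le d_C(x)/2$. Otherwise $x'$ is regular. In particular, $W$ preserves regularity. For regular $x$ the following hold.*

(a) *$h'=h(1+O(\epsilon))$, the first coordinates of $y$ and $x'$ are $t+h$ and $t+h'$, and $\|\bar y-\bar x\|+\|\bar x'-\bar x\|=O(\gamma h)$.*

(b) *$\tau(y)=\tau+h+O(m^{-5}h)$ and $\tau(x')=\tau+h'+O(m^{-5}h)$.*

(c) *$|z_j|\le(1+\beta)\rho_j+O(\gamma h)$. If $\pm\nu_j>0$, then $\pm z_j\ge(1-\beta)\rho_j-O(\gamma h)$ at both $x$ and $x'$.*

(d) *$|\ell(y)-\ell|+|\ell(x')-\ell|=O(\epsilon^5(\ell+b))$.*

(e) *If $\rho_j\ge\ell/3$ and $\delta=\min\{d_C(x),3b\}$, then*
$$\Delta_j=\beta\epsilon h'\left[\frac{\cos(\tau/\rho_j)}{\rho_j}\Big(\frac{p(\ell,\tau)}2+\varsigma\Big(\delta-\frac{\vartheta b}2\Big)\cos\tau\Big)-\frac{\gamma_j}{\epsilon}+O\Big(\epsilon\,\frac{\ell+b}{1+\ell}\Big)\right].$$
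*In particular, $\Delta_j=O(\beta\epsilon^2(1+\ell))$.*

The proof is in Appendix-II.

Let $\{x_n\}$ be an orbit with $x_0$ regular. A *block* consists of $n_*=2\lceil\epsilon^{-2}\rceil$ consecutive steps starting at some $x_n$ with $n\ge2$. By (d), the quantity $\ell+b$ changes by a factor $1+O(\epsilon^3)$ within a block.

**Proposition 3.3** *Let $\ell$ be the value at the start of a block, and let $\Sigma_j$ be the sum of $\Delta_j$ over the block.*

(a) *If $\ell\ge1/4$ and $\rho_j\ge\ell/2$, then $\Sigma_j\ge\beta\ell\big(c\,\ell\chi_j(\ell)/\rho_j-O(\epsilon)\big)$.*

(b) *If $W=W_{\rm f}$ and $\ell\le1/3$, then $\Sigma_0\ge c\beta b$.*

(c) *If $W=W_{\rm s}$ and $\ell=0$, then $\Sigma_j<0$ for every $j$.*

The proof is in Appendix-III. We can now describe the long-run behaviour of the two methods.

**Proposition 3.4**

(a) *The orbit of $W_{\rm s}$ from the point $t=0$, $u_j=-\rho_j$, $v=0$ satisfies $\ell(x_n)=0$ for all $n$.*

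(b) *Every orbit of $W_{\rm f}$ with a regular starting point reaches $\ell\ge2^m/3$ within $O(\epsilon^{-3}m^{10})$ steps.*

*Proof* (a) We prove by induction that $z_j(x_n)\le-1/2$ for all $j$. Assume this up to index $n$, and fix $j$.

Let $k\le n+1$ be the last index such that the step leading to $x_k$ has $\nu_j<0$, and let $k=0$ if there is none. Then $z_j(x_k)\le-3/4$ by Proposition 3.2(c) or by the choice of $x_0$.

Between $x_k$ and $x_{n+1}$, the coordinate $z_j$ increases by at most the sum of its free increments. Divide these steps into blocks and at most $n_*+2$ other steps. The blocks contribute negatively, and the other steps contribute $O(\beta)$ in total. Thus $z_j(x_{n+1})\le-1/2$.

(b) In a block starting with $\ell<1/3$ we have $\nu_0\le0$ throughout, so $z_0$ gains at least $c\beta b$. Since $-2\le z_0\le\ell$ there, we reach $\ell\ge1/3=\rho_1/6$ after $O(1/(\beta b))$ blocks.

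Now suppose that at some time $\rho_j/6\le\ell<\rho_j/3$, where $1\le j\le m$. Choose $i$ with $z_i=\ell$. Proposition 3.2(c) gives $\rho_i>\rho_j/8$, hence $\rho_i\ge\rho_j/4$. Run successive blocks for as long as their initial value of $\ell$ lies in $[\rho_j/7,\rho_j/3)$. Within these blocks, $\rho_j/8\le\ell\le\rho_j/2$.

At the start of each block $\chi_j(\ell)\ge1/7$, and $\nu_j\le0$ throughout. By Proposition 3.3(a), $z_j$ gains at least $c\beta\rho_j$ per block. Since $-2\rho_j\le z_j\le\rho_j/2$, there are only $O(1/\beta)$ such blocks.

It remains to exclude an exit below $\rho_j/7$. Any interval of these steps splits into $O(1/\beta)$ blocks and fewer than $n_*$ other steps. By Propositions 3.3(a) and 3.2(e), the sum of $\Delta_i$ over the interval is at least $-O(\epsilon\rho_j)$. Moreover, $z_i\ge\rho_j/6$ holds initially and, since $\rho_i\ge\rho_j/4$, after every step with $\nu_i>0$. Summing from the last such time gives
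$$\ell\ge z_i\ge\rho_j/6-O(\epsilon\rho_j)>\rho_j/7$$
throughout. So the blocks end with $\ell\ge\rho_j/3=\rho_{j+1}/6$.

The total number of steps is $O\big(n_*(1/(\beta b)+m/\beta)\big)=O(\epsilon^{-3}m^{10})$. ∎

### 3.3 The separation theorem

**Theorem 3.1** *Let $\lambda,L>0$ with $\sigma=\lambda L<1$, and let $W_{\rm f},W_{\rm s}$ be distinct members of $\{E,T,U\}$. There are constants $K$ and $m_0$, depending only on $\sigma$, with the following property. For every integer $m\ge m_0$ there exist a product of closed intervals $C\subset\mathbb R^{m+4}$ and an operator $F$, pseudo-monotone and $L$-Lipschitz on all of $\mathbb R^{m+4}$, such that $\Omega\ne\emptyset$ and*
$$N(W_{\rm f})\le Km^{10},\qquad N(W_{\rm s})>2^m .$$
*The lower bound is attained from a starting point in $C$.*

*Proof* Take the problem of Section 3.1. By Proposition 3.1, $F$ is pseudo-monotone, and it is $\sigma$-Lipschitz for small $\epsilon$.

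*The slow method.* The orbit in Proposition 3.4(a) has steps of length $O(\epsilon)$. For $n\le2^m=8\Theta$, the points $x_n$ and $Sx_n$ therefore lie within $O(\epsilon\Theta)$ of $x_0$. At these points $\tau\le\Theta/2$ and $h=O(\epsilon)$, so $g=h$. Hence this part of the orbit is also an orbit for $F$. Since $d(x_0)\ge\Theta/4$, we obtain $d(x_n)>d(x_0)/2$ for all $n\le2^m$.

*The fast method.* Consider any orbit for $F$. Call a step from $x$, with $y=Sx$, *ordinary* if
$$d_C(x)<2^m,\qquad g(x)=h(x),\qquad g(y)=h(y).$$
A run of ordinary steps is an orbit for $F_0$. By Proposition 3.2 it becomes regular within $O(m)$ steps. At a regular point with $d_C<2^m$ we have $\tau\ge-\Theta$, so $g\le2\epsilon\Theta=\epsilon2^m/4$. An ordinary step from such a point therefore has $\ell\le2^m/4$. By Proposition 3.4(b), every run of ordinary steps has length $O(\epsilon^{-3}m^{10})$.

For any step put $r=\|x-y\|$. Then $r\ge d_C(x)$, and the first coordinate shows that $r\ge g(x)$. Consequently $g(y)\le2r$. If the step is not ordinary, one of three cases holds.

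- If $d_C(x)\ge2^m$, then $(\Theta-\tau(y))^+\le2\Theta\le r$.
- If $g(x)<h(x)$, then $(\Theta-\tau(y))^+\le r/\epsilon+2r$.
- If $g(y)<h(y)$, then $(\Theta-\tau(y))^+\le2r/\epsilon$.

In each case Proposition 3.1(c) gives $d(x)\le r+d(y)=O(r/\epsilon)$. By Lemma 2.1(d), such a step multiplies $d^2$ by at most $1-c\epsilon^2$, and no step increases $d$. Therefore $N(W_{\rm f})=O(\epsilon^{-5}m^{10})$. ∎

**Remark 3.1** Fix $\sigma$ and a large $N$. By Theorem 3.1 and Proposition 2.1, the supremum of $N(W_{\rm s})$ over pseudo-monotone problems with $N(W_{\rm f})\le N$ lies between $\exp(c_\sigma N^{1/10})$ and $\exp(K_\sigma N)$.

## 4 Monotone problems and the relaxed inertial methods

The notation of Section 3 is no longer in force. Let $\kappa=(1-\sigma)/(1+\sigma)$ and $W\in\{E,T,U\}$. Starting from $x_{-1}=x_0\in X$, put
$$w_n=x_n+\theta_n(x_n-x_{n-1}),\qquad\tilde w_n=(1-\alpha_n)w_n+\alpha_nWw_n .$$
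The relaxed inertial Mann method of [14] is $x_{n+1}=\tilde w_n$. The relaxed inertial normal S-iteration is $x_{n+1}=W\tilde w_n$.

**Definition 4.1** Such a method is *admissible* if its prescribed parameters satisfy
$$0<\underline\alpha\le\alpha_n\le\overline\alpha<1+\kappa,\qquad0\le\theta_n\le\theta<\frac{\mathcal E}{1+\mathcal E+\max\{1,\mathcal E\}},\tag{5}$$
where $\mathcal E$ is chosen as follows.

- For the Mann method, $\mathcal E=\mathcal E_0:=(1+\kappa-\overline\alpha)/\overline\alpha$.
- For the normal S-iteration, $\mathcal E=\kappa\mathcal E_0/(\kappa+\mathcal E_0)$. If $W$ is $\Lambda$-Lipschitz, one may instead take $\mathcal E=\underline\alpha(1+\kappa-\overline\alpha)/(2+2\overline\alpha^2\Lambda^2)$.

The proximal point method $x_{n+1}=(I+F+N_C)^{-1}x_n$ is also called admissible.

**Remark 4.1** The three basic methods are admissible. The definition also covers conditions (C1) and (C3) of [14], and condition (C5) for $E$ and $T$.

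For $U$ a choice of $\mathcal E$ that does not involve $\Lambda$ is needed, because $U$ can be discontinuous, contrary to [14, Proposition 4.5(a)]. Take $C=[0,\infty)\subset\mathbb R$ and $Fx=(x-1)/2$. Then $U(-1)=-1/2$, while $Ux=0$ for $x<-1$.

Assume that $F$ is monotone. Then $A=F+N_C$ is maximal monotone, and its Yosida approximation $A_\mu=(I-(I+\mu A)^{-1})/\mu$ is Lipschitz [3]. We compare every method with the flow $\dot u=-A_\mu u$. Comparisons of discrete and continuous monotone evolutions are classical; see [13]. What we need is an error estimate in terms of the smaller of the two dissipated energies.

Along the flow, $q=A_\mu u$ belongs to $A(u-\mu q)$. Hence
$$d(u(t))^2+2\mu\int_0^t\|q\|^2\le d(u(0))^2 .\tag{6}$$

Below, $c$ and $K$ denote positive constants depending only on $\sigma$ and the constants in (5). From Proposition 4.2 on, they may also depend on $\mu$. Write $v_n=x_n-x_{n-1}$ and $e_n=\|v_n\|^2+\|v_{n+1}\|^2$.

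**Proposition 4.1** *Let $F$ be monotone. For an admissible method there are numbers $s_n\in[c,K]$, independent of $x_0$, points $\xi_n$ with $\|\xi_n-x_n\|\le\|v_n\|$, and numbers $\Pi_n\in[c\|v_n\|^2,K\|v_n\|^2]$ such that, whenever $q\in Ap$,*
$$\|\xi_{n+1}-p\|^2+\Pi_{n+1}\le\|\xi_n-p\|^2+\Pi_n-2s_n\langle q,\xi_n-p\rangle-ce_n+K\|q\|^2 .\tag{7}$$

**Proposition 4.2** *Let $\mu$ be large enough in terms of the constants in Proposition 4.1. Let $u$ be the flow with $u(0)=\xi_k$, and put $t_n=s_k+\dots+s_{n-1}$. Then, for $n>k$,*
$$\|\xi_n-u(t_n)\|^2+\Pi_n\le\Pi_k+K\min\Big\{\sum_{i=k}^{n-1}e_i,\ \int_0^{t_n}\|A_\mu u\|^2\Big\}.\tag{8}$$

Both proofs are in Appendix-IV.

**Theorem 4.1** *Let $F$ be monotone and $L$-Lipschitz on a real Hilbert space, with $\Omega\neq\emptyset$. Let $\mathcal M$ and $\mathcal M'$ be admissible methods with the same step size $\lambda<1/L$.*

(a) *$N(\mathcal M')\le K\,N(\mathcal M)$, where $K$ depends only on $\lambda L$ and the constants in (5) for the two methods.*

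(b) *Let $R,a>0$. If $\sup\{d(x_n):d(x_0)\le R\}=O(n^{-a})$ for $\mathcal M$, then the same holds for $\mathcal M'$.*

*Proof* Choose one $\mu$ that is large enough for both methods.

Let $u$ be any flow and put $Z(t)=d(u(t))^2$. Start $\mathcal M$ at $x_0=u(t)$, so that $\xi_0=x_0$ and $\Pi_0=0$. Using (8) with $k=0$, then (6) and $\|x_n-\xi_n\|^2\le K\Pi_n$, we get
$$Z(t+t_n)\le2d(x_n)^2+K\big(Z(t)-Z(t+t_n)\big).\tag{9}$$

Next take any orbit of $\mathcal M'$ and put $Y_n=d(\xi_n)^2+\Pi_n$. Then $Y_0=d(x_0)^2$ and $d(x_n)^2\le KY_n$. Inequality (7) with $q=0$ and $p=P_\Omega\xi_n$ gives $Y_{n+1}\le Y_n-ce_n$. Since $\Pi_k\le Ke_k$, inequality (8) for the flow from $\xi_k$ gives
$$Y_n\le2d(u(t_n))^2+K(Y_k-Y_n)\qquad(n>k).\tag{10}$$

(a) Let $N=N(\mathcal M)<\infty$. With $n=N$, the first term on the right of (9) is at most $Z(t)/2$. So $Z$ contracts by the factor $(K+\frac12)/(K+1)$ in time $O(N)$. Iterating, every flow halves $d$ in time $O(N)$.

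For a suitable $n-k=O(N)$, the first term on the right of (10) is then at most $Y_k/2$. Thus $Y$ contracts by a fixed factor every $O(N)$ steps, which proves (a).

(b) Put $\varrho=K/(K+1)$. For flows with $d(u(0))\le R$, inequality (9) and the monotonicity of $Z$ give
$$Z(t+t')\le\varrho Z(t)+O(t'^{-2a})$$
uniformly for large $t'$. Take $t'=\zeta t$ with $\zeta>0$ and $\varrho(1+\zeta)^{2a}<1$. Iteration yields $Z(t)=O(t^{-2a})$ uniformly.

Since $d(\xi_k)^2\le Y_0\le R^2$, inequality (10) now gives $Y_n\le\varrho Y_k+O((n-k)^{-2a})$. The same iteration yields $Y_n=O(n^{-2a})$. ∎

In particular, $N(\mathcal M)\ge N(E)/K$ on every monotone problem. Within the ranges (5), inertia, relaxation and the normal S-iteration improve the halving time of Korpelevich's method by at most a constant factor.

## 5 Concluding remarks and further research

The comparison asked for in [14] depends on monotonicity. On monotone problems the three halving times are equivalent. On pseudo-monotone problems none of them is bounded by a polynomial in another, although all three methods satisfy the same Fejér inequality.

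The separation concerns global iteration counts, not local rates near $\Omega$. The exponent $10$ has not been optimized, and the best exponent in Remark 3.1 remains undetermined in $[1/10,1]$. We also do not know whether a superpolynomial gap occurs in a fixed dimension, or whether relaxation alone can produce one for pseudo-monotone operators.

## Appendix-I: Proof of Proposition 3.1

(a) The maps $\tau$, $z$ and $\ell$ are $2$-Lipschitz. On the support of $\chi_j$ we have $\rho_j\ge(1+\ell)/2$. Hence, almost everywhere,
$$\partial_\ell p=O(1),\qquad\partial_\tau p=O\big(\ell/(1+\ell)\big).\tag{11}$$
So $h$ and $g$ are $O(\epsilon)$-Lipschitz.

In the $j$th term of (1), the arguments of $\Psi$ are $O(1/\rho_j)$-Lipschitz functions of $x$, and $R\ge\eta\ell/\rho_j$. In the last term they are $O(1/\epsilon)$-Lipschitz, and $R\ge\eta\ell$. By (P3), the local Lipschitz constant of $G$ is
$$O\Big(\sum_{j}\frac{\beta}{\rho_j+\eta\ell}+\frac{\gamma}{\epsilon(1+\eta\ell)}\Big)=O\Big(\frac{m\beta+\gamma/\epsilon}{\eta(1+\ell)}\Big)=O\Big(\frac1{1+\ell}\Big).$$
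Since $\|G\|\le2$ and $0\le g\le h=O(\epsilon(1+\ell))$, both $gG$ and $hG$ are $O(\epsilon)$-Lipschitz.

(b) The argument is the familiar one for gradients of pseudo-convex functions [8]. The convex function $\varphi_s(x)=s+\Phi(s,\bar x)-t$ has the sign of $s-\tau(x)$, and $G(x)=\nabla\varphi_s(x)$ for $s=\tau(x)$. Therefore
$$\langle G(x),x'-x\rangle\le\varphi_{\tau(x)}(x').\tag{12}$$

Suppose that $\langle Fx,x'-x\rangle\ge0$. We may assume $g(x')>0$. If $g(x)>0$, then (12) gives $\tau(x')\le\tau(x)$. If $g(x)=0$, then $\tau(x')<\Theta\le\tau(x)$. In both cases (12), with the two points exchanged, gives $\langle Fx',x-x'\rangle\le0$.

Points of $C$ with $\tau\ge\Theta$ are zeros of $F$. At every other point of $C$, increasing $t$ is a feasible direction whose inner product with $F$ is negative. This identifies $\Omega$.

(c) The bounds on $d$ follow because $\tau$ is $2$-Lipschitz and $\partial_t\tau\ge1/2$. Since $\Phi(\tau,\cdot)$ vanishes at $(z,v)=0$, (2) gives
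$$|\tau-t|=|\Phi|\le4\gamma\|(z,v)\|=O\big(\gamma(2^m+d_C)\big).\qquad∎$$

## Appendix-II: Proof of Proposition 3.2

For every $x$ we have $\|x-y\|\le d_C(x)+2h$ and $d_C(x')\le\|x'-y\|=O(\epsilon)\|x-y\|$. This proves the assertion for $d_C(x)>h/2$.

Let $d_C(x)\le h/2$. Then $h'$ and $h(x')$ both equal $h(1+O(\epsilon))$, so $t+h$ and $t+h'$ are positive. The constraint $t\ge0$ is therefore inactive, and these numbers are the first coordinates of $y$ and $x'$.

Let $f$ and $f'$ be the $(u,v)$-parts of $F_0x$ and $F_0y$. Then $\bar y=P_Q(\bar x-f)$, and for $E$, $T$, $U$ respectively,
$$\bar x'=P_Q(\bar x-f'),\qquad\bar x'=\bar y+f-f',\qquad\bar x'=P_H(\bar x-f').\tag{13}$$
Here $H=\{w:\langle\bar x-f-\bar y,w-\bar y\rangle\le0\}\supset Q$, and $\bar y=P_H(\bar x-f)$. In all three cases,
$$d_C(x')\le\|\bar x'-\bar y\|\le\|f-f'\|\le4\gamma(h+h')\le9\gamma h(x'),$$
so $x'$ is regular. From now on, let $x$ be regular.

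(a) This follows from the above and $\|\bar y-\bar x\|\le d_C(x)+\|f\|$.

(b) Subtract the equations (3) at the two points concerned. By (2) and (a), replacing $\bar x$ and $\bar x'$ by $\bar y$ in $\Phi$ costs $O(\gamma^2h)$. At $\bar y$ we have $v=0$, so $\partial_\tau\Phi=O(m^{-5})$.

(c) Use $|u_j-z_j|\le\beta\rho_j$ and (a), together with the fact that $\pm\nu_j>0$ forces $u_j=\pm\rho_j$ at $y$ or at $x'$.

(d) Each $z_j$ changes by $O(\gamma h)$, which suffices when $\ell>1/2$. Let $\ell\le1/2$. Coordinates with $z_j<-1/2$ remain negative. The others are far from the endpoints $\pm\rho_j$, so no normal component acts on them. By (2) they change by $O(\beta h)=O(m^{-2}b)$.

(e) Here $\rho_j\ge(1+\ell)/4$. At $y$, the $j$th term of (1) has $R\le3$. By (P1) it contributes $-\beta a_j(\tau(y))$ to $\partial_{u_j}\Phi$.

The other terms contribute $O(m\beta\eta+\gamma\eta)=O(\beta/m)$. They contribute nothing when $\ell\le1$, because then every term has $R\le3$. With (b) and $m\ge\epsilon^{-3}$, this gives
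$$\Delta_j=\beta\big[h'a_j(\tau+h)-\Gamma_j(\tau+h')+\Gamma_j(\tau)\big]+O\Big(\beta h'\epsilon^2\frac{\ell+b}{1+\ell}\Big).$$

Put $k=h-\epsilon$ and $k'=h'-\epsilon$. Both are $O(\epsilon(\ell+b))$. The square bracket divided by $h'$ equals
$$\int_0^1\big[\Gamma_j'(\tau+s\epsilon+k)-\Gamma_j'(\tau+s\epsilon+sk')\big]ds-\gamma_j=\frac{\cos(\tau/\rho_j)}{\rho_j}\Big(k-\frac{k'}2\Big)-\gamma_j+O\Big(\frac{(|k|+|k'|)h}{\rho_j^2}\Big).$$
By (4), (11), (d) and $d_C(y)=0$,
$$k=\epsilon p(\ell,\tau)+\epsilon\varsigma(\delta-\vartheta b)\cos\tau,\qquad k'=\epsilon p(\ell,\tau)-\epsilon\varsigma\vartheta b\cos\tau+O\big(\epsilon^2(\ell+b)\big).$$
Substitution proves (e). ∎

## Appendix-III: Proof of Proposition 3.3

A subscript $k$ refers to the step from $x_k$.

*Step 1: averaging.* Let $\rho_j\ge\ell/2$, and let $D=\sum h_k'$ over the block. Then $\epsilon D\asymp1+\ell$.

Sum Proposition 3.2(e) over the block. Within the error term, we may replace $\ell_k$ by $\ell$. The function $\tau\mapsto p(\ell,\tau)\cos(\tau/\rho_j)/(2\rho_j)$ is $O(\ell/(1+\ell))$ and has derivative $O(\ell/(1+\ell)^2)$. By Proposition 3.2(b), its sum with weights $h_k'$ differs from its integral by $O(\epsilon D\ell/(1+\ell))$.

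The integral is $D\ell\chi_j(\ell)/(4\rho_j)+O(\ell)$. Indeed, the functions
$$\cos(\tau/\rho_j),\qquad\cos^2(\tau/\rho_j)-\tfrac12,\qquad\cos(\tau/\rho_i)\cos(\tau/\rho_j)\quad(i\ne j)$$
all have primitives of size $O(\rho_j)$. Thus
$$\Sigma_j=\beta\epsilon D\Big[\frac{\ell\chi_j(\ell)}{4\rho_j}+\Xi_j-\frac{\gamma_j}\epsilon+O\Big(\epsilon\frac{\ell+b}{1+\ell}\Big)\Big],\tag{14}$$
where $|\Xi_j|\le3b$ and
$$\Xi_0=\frac1D\sum h_k'\,\varsigma\Big(\delta_k-\frac{\vartheta b}2\Big)\cos^2\tau_k .$$

Formula (14) proves (a), and it proves (c) for $j\ge1$. It also proves (b) when $\ell\ge\gamma$, because then $b\le\epsilon\ell$ and $\chi_0(\ell)\ge2/3$. It remains to estimate $\Xi_0$ when $\ell\le\gamma$.

*Step 2: the distance to $C$.* Let $\ell\le\gamma$. Then $\ell_k\le2\gamma$ in the block and in the two preceding steps. In these steps $h_k$ and $h_k'$ equal $\epsilon(1+O(\gamma))$. So $e(\tau(y_k))$ and $e(\tau_{k+1})$ both equal $-e(\tau_k)+O(\gamma)$.

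Put $B_k=(0,b\,e(\tau_k))$. This vector has norm $b$ and is orthogonal to $Q$. By (P1),
$$f_k=B_k+O(\epsilon b),\qquad f_k'=-B_k+O(\epsilon b),\qquad B_{k+1}=-B_k+O(\epsilon b).$$
We now use (13). For $E$ it gives $d_C(x_{k+1})=0$. For $T$ it gives $d_C(x_{k+1})=2b+O(\epsilon b)$.

For $U$, firm nonexpansiveness of $P_H$ gives
$$\big\|\bar x_{k+1}-\bar y_k-\tfrac12(f_k-f_k')\big\|\le\tfrac12\|f_k-f_k'\| .$$
Since $f_{k+1}'=B_k+O(\epsilon b)$, it follows that $\|\bar x_{k+1}-f_{k+1}'-\bar y_k\|\le b+O(\epsilon b)$. Projection onto a closed convex set containing $Q$ does not increase the distance to $Q$. Hence
$$d_C(x_{k+2})\le b+O(\epsilon b).$$

For a lower bound in the case of $U$, suppose that $d_C(x_k)\le b/2$. The normal vector $w=(I-P_Q)(\bar x_k-f_k)$ satisfies $\|w+B_k\|\le b/2+O(\epsilon b)$. Therefore
$$\langle w,\bar x_k-f_k'-\bar y_k\rangle=\|w+B_k\|^2-b^2+O(\epsilon b^2)<0 .$$
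The projection onto $H$ is thus inactive, and $\bar x_{k+1}=\bar x_k+B_k+O(\epsilon b)$. Hence $d_C(x_{k+1})\ge b-d_C(x_k)-O(\epsilon b)$.

In summary, consecutive points of the block satisfy the following bounds.

| Method | $\delta_k+\delta_{k+1}$ |
|---|---|
| $E$ | $0$ |
| $U$ | between $b/2$ and $5b/2$ |
| $T$ | at least $7b/2$ |

*Step 3: conclusion.* By the choice of $\vartheta$ and $\varsigma$, the number $\varsigma(\delta_k+\delta_{k+1}-\vartheta b)$ is at least $b/4$ for $W_{\rm f}$ and at most $-b/4$ for $W_{\rm s}$.

Group the terms of $\Xi_0$ in consecutive pairs. We have $\cos^2\tau_{k+1}=\cos^2\tau_k+O(\epsilon)$, and the mean of $\cos^2\tau_k$ over the block is $\frac12+O(\epsilon)$. Hence
$$\Xi_0\ge\frac b{16}-O(\epsilon b)\ \text{ for }W_{\rm f},\qquad\Xi_0\le-\frac b{16}+O(\epsilon b)\ \text{ for }W_{\rm s}.$$
Together with (14), this completes (b) and (c). ∎

## Appendix-IV: Proofs of Propositions 4.1 and 4.2

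*Proof of Proposition 4.1.* Let $q\in Ap$ and $y=Sx$. Monotonicity gives $\langle Fy,y-p\rangle\ge\langle q,y-p\rangle$. Lemma 2.1(b) gives
$$(1-\sigma)\|x-y\|\le\|x-Wx\|\le(1+\sigma)\|x-y\|.$$
So Lemma 2.1(c) yields
$$\|Wx-p\|^2\le\|x-p\|^2-2\langle q,x-p\rangle-\kappa\|x-Wx\|^2+K\|q\|\,\|x-Wx\| .$$
Apply this at $w_n$ and, for the normal S-iteration, also at $\tilde w_n$. The identity for the squared norm of an affine combination gives
$$\|x_{n+1}-p\|^2\le\|w_n-p\|^2-2h_n\langle q,w_n-p\rangle-D_n+K\|q\|\sqrt{D_n},\tag{15}$$
with the following values.

- For the Mann method, $h_n=\alpha_n$ and $D_n=\alpha_n(1+\kappa-\alpha_n)\|w_n-Ww_n\|^2$.
- For the normal S-iteration, $h_n=1+\alpha_n$, and $D_n$ has the additional term $\kappa\|\tilde w_n-W\tilde w_n\|^2$.
- For the proximal point method, (15) follows directly from the monotonicity of $A$, with $\theta=0$, $h_n=\mathcal E=1$ and $D_n=\|x_n-x_{n+1}\|^2$.

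In every case $D_n\ge\mathcal E\|w_n-x_{n+1}\|^2$. For the normal S-iteration this follows from the Cauchy–Schwarz inequality or, for the second choice of $\mathcal E$, from $\|w_n-x_{n+1}\|\le(1+\overline\alpha\Lambda)\|w_n-Ww_n\|$.

Decrease $\mathcal E$ slightly, keeping (5). By Young's inequality, the last two terms of (15) are then at most $-\mathcal E\|w_n-x_{n+1}\|^2+K\|q\|^2$.

We treat the inertia as in Alvarez and Attouch [1], using the weights of Attouch and Cabot [2]:
$$\omega_n=1+\theta_{n+1}+\theta_{n+1}\theta_{n+2}+\cdots=1+\theta_{n+1}\omega_{n+1}\le\frac1{1-\theta}<2 .$$
Put $\xi_n=x_n+\theta_n\omega_nv_n$ and $s_n=\omega_nh_n$. Then
$$\xi_n=(1-\omega_n)x_n+\omega_nw_n,\qquad\xi_{n+1}=(1-\omega_n)x_n+\omega_nx_{n+1},$$
and hence
$$\|\xi_{n+1}-p\|^2-\|\xi_n-p\|^2=\omega_n\big(\|x_{n+1}-p\|^2-\|w_n-p\|^2\big)+\omega_n(\omega_n-1)\big(\|v_{n+1}\|^2-\theta_n^2\|v_n\|^2\big).$$
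Also $\|w_n-x_{n+1}\|^2\ge(1-\theta_n)(\|v_{n+1}\|^2-\theta_n\|v_n\|^2)$. So the right side is at most
$$-2s_n\langle q,w_n-p\rangle+K\|q\|^2-P_n\|v_{n+1}\|^2+P_n'\|v_n\|^2,$$
where
$$P_n=\omega_n\big[\mathcal E(1-\theta_n)-(\omega_n-1)\big],\qquad P_n'=\omega_n\theta_n\big[\mathcal E(1-\theta_n)-(\omega_n-1)\theta_n\big].$$
Condition (5) gives $\mathcal E(1-\theta)>2\theta$, so $P_n'\ge0$. Since $\omega_n-1\le\theta\omega_n$,
$$\begin{aligned}P_n-P_{n+1}'&=\omega_n\mathcal E(1-\theta_n)-(\omega_n-1)\big[1+\theta_{n+1}+\mathcal E(1-\theta_{n+1})\big]\\&\ge\mathcal E(1-\theta)-\theta\big(1+\max\{1,\mathcal E\}\big)=:4c>0 .\end{aligned}$$
Take $\Pi_n=(P_n'+2c)\|v_n\|^2$. The two velocity terms are then at most $\Pi_n-\Pi_{n+1}-2ce_n$. Finally, replace $w_n$ by $\xi_n$ in the inner product. Since $\|w_n-\xi_n\|\le\|v_n\|$, this costs at most $ce_n+K\|q\|^2$, and (7) follows. ∎

*Proof of Proposition 4.2.* Let $\xi(t)$ be the piecewise affine curve with $\xi(t_n)=\xi_n$. Put $q=A_\mu u$ and $p=u-\mu q$, so that $q\in Ap$. On $[t_n,t_{n+1}]$, inequality (7) reads
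$$2s_n\langle\dot\xi+q,\xi_n-p\rangle\le-\|\xi_{n+1}-\xi_n\|^2+\Pi_n-\Pi_{n+1}-ce_n+K\|q\|^2,$$
where $K$ does not depend on $\mu$. Moreover,
$$\frac{d}{dt}\|\xi-u\|^2=2\big\langle\dot\xi+q,\ (\xi_n-p)+(\xi-\xi_n)-\mu q\big\rangle .$$

Integrate over this interval, and put $f_n=\int_{t_n}^{t_{n+1}}\|q\|^2$. The integral of $2\langle\dot\xi,\xi-\xi_n\rangle$ is $\|\xi_{n+1}-\xi_n\|^2$, which cancels the corresponding term above. Also $\|\dot\xi\|$ and $\|\xi-\xi_n\|$ are $O(\sqrt{e_n})$. Hence the increment of $\|\xi_n-u(t_n)\|^2+\Pi_n$ is at most
$$-ce_n-(2\mu-K/s_n)f_n+K_\mu\sqrt{e_nf_n}.$$
For $\mu\ge K/\inf_ns_n$, Young's inequality bounds this by a constant times $\min\{e_n,f_n\}$. Summation gives (8). ∎
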